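\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OBJ}{\mathrm{OBJ}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\cP}{\mathcal{P}}

\title{Generic Uniqueness and Sharp Band-limiting Rates\\ for Dictionary Learning under Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a dictionary that is invariant under a continuous group is an infinite dimensional problem, which is solved in practice by keeping finitely many irreducible representations. Ghosh, Low, Soh, Feng and Tan proved that the optimal values of these band-limited problems converge. They also proved that the dictionaries converge, with no rate, if the optimum is assumed to be canonically unique. We prove this assumption for generic data and determine the rates. For every compact Lie group of positive dimension and every $s\ge1$, an open dense set of data in the Sobolev space $H^s$ has a global minimizer that is unique up to symmetry, nondegenerate, and built from finitely many shifted atoms. No generative model or incoherence condition is needed, and the problem sizes and positive penalty parameters are arbitrary. For such data the band-limited dictionary equals the projection of the optimal dictionary up to a higher order error, and we identify the leading term of the error in the optimal value. One additional linear solve per frequency improves the dictionary error at bandwidth $N$ from $o(N^{-s})$ to $o(N^{1-2s})$, and the objective error from $o(N^{-2s})$ to $o(N^{2-4s})$. The results cover SO(2), O(2), and spherical images under SO(3).
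\end{abstract}

\section{Introduction}

Dictionary learning looks for a small set of atoms whose sparse combinations approximate a dataset \cite{OF}. When a pattern may appear in any position or orientation, the dictionary should contain every transformed copy of each atom. For a continuous group of transformations, neither the atoms nor their coefficients are then finite dimensional objects. This paper determines how much is lost by passing to a finite dimensional model.

\subsection{Group Invariant Dictionary Learning}

Let $G$ be a compact group, acting on $L^2(G)$ by $[\tau(g)f](x)=f(g^{-1}x)$. Building on Soh \cite{Soh}, Ghosh, Low, Soh, Feng and Tan \cite{GLSFT} learn a dictionary $\Phi=(\phi_1,\dots,\phi_q)$ from data $Y=(y_1,\dots,y_n)\in L^2(G)^n$ by minimizing
\begin{equation}\label{eq:F}
F_Y(\Phi,\nu)=\frac12\sum_{i=1}^n\Big\|y_i-\sum_{j=1}^q\int_G\tau(g)\phi_j\,d\nu_{ij}(g)\Big\|^2+\lambda\sum_{i,j}\|\nu_{ij}\|+\sum_{j=1}^q\mu_j\|\phi_j\|^2 .
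\end{equation}
Here the $\nu_{ij}$ are signed measures and $\|\nu_{ij}\|$ is the total variation. Section \ref{sec:frame} explains why this agrees with the atomic norm formulation in \cite{GLSFT}. Throughout, $n,q\ge1$ and $\lambda,\mu_1,\dots,\mu_q>0$ are arbitrary and fixed.

\subsection{Band-limited Dictionary Learning}

The band-limited problem keeps the Fourier coefficients in a subset $\hat H$ of the set $\hat G$ of irreducibles. Write $P_{\hat H}$ for the corresponding projection, $\OPT_{\hat H}$ for the optimal value, and $\OBJ_{\hat H}$ for the value in the full problem of an optimal band-limited dictionary. The main theorems of \cite{GLSFT} (Theorems 4.1 and 4.2 there) state that both values tend to $\OPT_{\hat G}$ as $\hat H\uparrow\hat G$. Their proof gives
\begin{equation}\label{eq:old}
\OPT_{\hat H}\le\OPT_{\hat G}\le\OBJ_{\hat H}=\OPT_{\hat H}+\tfrac12\|Y-P_{\hat H}Y\|^2 .
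\end{equation}
Proposition 4.3 of \cite{GLSFT} deduces that the dictionaries converge, assuming \emph{canonical uniqueness}: every nearly optimal dictionary is close to a single optimal one, up to symmetry. That assumption is supported there by numerical experiments, and no rate is obtained for the atoms. We know of no later result that verifies it or supplies a rate.

Related uniqueness theorems do not apply to \eqref{eq:F}. Identifiability results for finite dictionaries, such as \cite{GH,JGB}, start from a sparse generative model. For convex deconvolution with a known kernel, Duval and Peyr\'e \cite{DP} prove support stability under a nondegeneracy hypothesis. Generic nondegeneracy is known for finite dimensional semialgebraic problems under arbitrary linear perturbations \cite{BDL,DIL}. In \eqref{eq:F}, however, only the data may be perturbed and the supports of the measures have no a priori bound. Moreover, once the atoms are eliminated, the data see the measures only through their correlations. Uniqueness therefore contains a phase retrieval problem.

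\subsection{Our contributions}

Our \textbf{first contribution} is to prove canonical uniqueness generically. On a compact Lie group of positive dimension, an open dense set of $H^s$ data has a unique, finitely supported and nondegenerate solution (Theorem \ref{thm:generic}). Canonical uniqueness also holds on a dense $G_\delta$ set of $L^2$ data for every second countable compact group that is not totally disconnected (Corollary \ref{cor:L2}). It does not hold for all data (Section \ref{sec:examples}).

Our \textbf{second contribution} is a sharp error analysis on this open dense set (Theorem \ref{thm:rates}). We replace the inequalities \eqref{eq:old} by asymptotic equalities and obtain the optimal rate for the atoms.

Our \textbf{third contribution} is a correction step. The shifts and coefficients found by the band-limited problem converge faster than its atoms. Refitting the atoms to them makes the dictionary error quadratic, and the objective error quartic, in the $H^{1/2}$ norm of the discarded data.

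Several tools are borrowed. Eliminating the atoms is variable projection \cite{GP}, and measure-valued codes appear in \cite{CHP}. Our stability argument follows \cite{DP}, the use of smooth semialgebraic selections is in the spirit of \cite{BDL,DIL}, and the correction step is an analogue of Sloan iteration \cite{Sloan}. Excluding collisions among differences is familiar from sparse phase retrieval \cite{RCLV}, and recovering a configuration from unlabeled differences is the theme of \cite{BK,GTT}. The main new work is the density argument in Appendix \ref{app:dense}, where these properties must be proved for a minimizer whose positions we cannot choose.

\section{Preliminaries}

\subsection{Preliminaries on Harmonic Analysis}

The group $G$ is compact and second countable, with identity $e$ and normalized Haar measure. Functions and measures are real, so we group each irreducible with its conjugate. By the Peter--Weyl theorem, $L^2(G)$ is an orthogonal sum of finite dimensional isotypic components, which we call \emph{blocks}, indexed by $\xi\in\hat G$. A function is \emph{band-limited} if it lies in a finite sum of blocks.

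A measure $T$ acts by $Tf=\int\tau(g)f\,dT(g)$ and preserves every block. Products of measures are convolutions. The image $T^*$ of $T$ under inversion acts as the adjoint. On a Lie group we use the same notation for distributions acting on band-limited functions.

\textbf{Sobolev norms.} Let $G$ be a Lie group with Lie algebra $\mathfrak g$ and a bi-invariant metric. Let $\Lambda_\xi\ge0$ be the Laplace eigenvalue on the block $\xi$, and set $\|f\|_{H^s}^2=\sum_\xi(1+\Lambda_\xi)^s\|P_\xi f\|^2$. An element $X\in\mathfrak g$ acts on this block with norm at most $|X|\Lambda_\xi^{1/2}$. Placing one derivative on each factor gives
\begin{equation}\label{eq:C2}
\big\|g\mapsto\langle r,\tau(g)\psi\rangle\big\|_{C^2}\le C\|r\|_{H^1}\|\psi\|_{H^1}.
\end{equation}

\textbf{Data spaces.} A closed $\tau$-invariant subspace $\mathcal V\subseteq L^2(G)$ is \emph{admissible} if it meets all but finitely many blocks nontrivially. The basic example is $L^2(G)$ itself. We write $\mathcal Y_s=(\mathcal V\cap H^s)^n$.

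\subsection{Preliminaries on Semialgebraic Geometry}

We use the following standard facts \cite{BCR,vdD}. First order formulas involving semialgebraic sets define semialgebraic sets. Closure preserves dimension, and semialgebraic maps do not increase it. If the fibres of such a map have dimension at most $k$, then its domain has dimension at most $k$ plus that of its image. A semialgebraic subset of $\mathbb R^k$ is nowhere dense if its dimension is below $k$, and has interior otherwise. A semialgebraic surjection has a semialgebraic section. A semialgebraic map on an open set is smooth on a dense open subset.

A compact Lie group is isomorphic to a closed subgroup of some $O(p)$, and such a subgroup is a nonsingular real algebraic set \cite{OV}. Let $\cP_N$ be the space of functions on $G$ given by polynomials of degree at most $N$ in the matrix entries. It is bi-invariant, hence a sum of blocks, and every block lies in some $\cP_N$. If $r,\psi\in\cP_N$, then $g\mapsto\langle r,\tau(g)\psi\rangle$ belongs to $\cP_N$.

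\section{Framework}\label{sec:frame}

\subsection{Problem Statement}

In \cite{GLSFT} the coefficients are operators, penalized by the gauge of the closed convex hull of $\{\pm\tau(g)\}$. By weak-$*$ compactness, every operator in this hull is the action of a measure of norm at most one. Conversely, the hull contains the actions of all finitely supported measures of norm at most one, and these measures are weak-$*$ dense in the unit ball. For each $\Phi$ the two formulations therefore give the same infimum over the coefficients, which we call the \emph{value} of $\Phi$. The same holds after restriction to $\hat H$.\footnote{We use the $L^2$ norm. Other positive weights on the Fourier blocks lead to an isometric problem after rescaling each block.}

The distance between dictionaries is
\[
D(\Phi,\Phi')=\min_{\pi}\max_j\min_{g\in G,\,\pm}\|\phi_j\pm\tau(g)\phi'_{\pi(j)}\|,
\]
where $\pi$ ranges over permutations. This is the distance of \cite{GLSFT} with signs included. They are needed because $-\Phi$ has the same value as $\Phi$ and generates the same set $\{\pm\tau(g)\phi_j\}$. An optimal $\Phi$ is \emph{canonically unique} if $D(\Phi_k,\Phi)\to0$ whenever the values of $\Phi_k$ tend to the optimum.

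\subsection{Eliminating the Atoms}

Put $\psi_j=\sqrt{2\mu_j}\,\phi_j$, $L_{ij}=\nu_{ij}/\sqrt{2\mu_j}$ and $\lambda_j=\lambda\sqrt{2\mu_j}$. We call the $n\times q$ matrix of measures $L$ a \emph{code}, and denote its columns by $L_j$. With $|L|=\sum_{i,j}\lambda_j\|L_{ij}\|$, the objective is $\frac12\|Y-L\Psi\|^2+\frac12\|\Psi\|^2+|L|$. For fixed $L$, the minimizer $\Psi$ and the residual $R=Y-L\Psi=(r_1,\dots,r_n)$ are given by
\begin{equation}\label{eq:ridge}
K=LL^*,\qquad R=(I+K)^{-1}Y,\qquad\Psi=L^*R .
\end{equation}
It remains to minimize
\[
J_Y(L)=f_Y(L)+|L|,\qquad f_Y(L)=\tfrac12\langle Y,(I+K)^{-1}Y\rangle .
\]
We call a minimizer an \emph{optimal code}. Since \eqref{eq:ridge} preserves blocks, the band-limited problem is the full problem for the data $P_{\hat H}Y$.

The \emph{certificates} of a code are the functions $\eta_{ij}(g)=\langle r_i,\tau(g)\psi_j\rangle$. A \emph{contact point} of $\eta_{ij}$ is a point where $|\eta_{ij}|=\lambda_j$.

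\begin{proposition}\label{prop:basic}
Let $Y\in L^2(G)^n$.
\begin{enumerate}
\item[(i)] Optimal codes exist. Suppose $Y_k\to Y$ and $F_{Y_k}(\Phi_k,\nu_k)-\inf F_{Y_k}\to0$. Along a subsequence, the codes converge weak-$*$ to an optimal code for $Y$, and $\Phi_k$ converges in norm to its dictionary.
\item[(ii)] An optimal code satisfies $|\eta_{ij}|\le\lambda_j$. The positive and negative parts of $L_{ij}$ are supported in $\{\eta_{ij}=\lambda_j\}$ and $\{\eta_{ij}=-\lambda_j\}$ respectively.
\item[(iii)] If all optimal dictionaries are at distance zero from one another, they are canonically unique.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:basic}.

\subsection{Regular Data}

Two codes are \emph{equivalent} if they differ by operations $L_j\mapsto\pm L_j\delta_h$, with $h\in G$, and by permutations of columns with equal $\mu_j$. These operations preserve $K$ and $J_Y$, and move the dictionary by distance zero.

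Let $G$ be a Lie group. A finitely supported code consists of \emph{spikes} $a$, each with a row $i(a)$, a column $j(a)$, a position $g_a\in G$ and a weight $\gamma_a\ne0$. Spikes in the same entry have distinct positions. By translating columns we place one spike of each nonzero column at $e$ and hold it there. We write $\theta$ for the weights and the remaining positions, in local coordinates.

\begin{definition}[Regular data]
A dataset $Y\in H^1(G)^n$ is \emph{regular} if it has an optimal code $L$ with the following properties.
\begin{enumerate}
\item[(R1)] Every optimal code is equivalent to $L$.
\item[(R2)] The code $L$ is finitely supported. The contact points of each $\eta_{ij}$ are exactly the points of $\operatorname{supp}L_{ij}$, and the Hessian of $\eta_{ij}$ is nonsingular at each of them.
\item[(R3)] The Hessian of $J_Y$ with respect to $\theta$ is positive definite at $L$.
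\end{enumerate}
\end{definition}

\section{Approximation Theoretic Guarantees}

Our first result says that regularity is typical.

\begin{theorem}\label{thm:generic}
Let $G$ be a compact Lie group of positive dimension, not necessarily connected. Let $\mathcal V$ be admissible and let $s\ge1$. Then the regular data form an open dense subset of $\mathcal Y_s$. In particular, the optimal dictionary is canonically unique on an open dense set of data.
\end{theorem}

For uniqueness of the dictionary alone, smoothness and the Lie structure can be dropped.

\begin{corollary}\label{cor:L2}
Let $G$ be a second countable compact group that is not totally disconnected. For all $Y$ in a dense $G_\delta$ subset of $L^2(G)^n$, the optimal dictionary is canonically unique, and any optimal band-limited dictionaries converge to it in $D$ as $\hat H\uparrow\hat G$.
\end{corollary}

We turn to rates. Let $L^{\hat H}$ and $\Phi^{\hat H}$ be an optimal code for $P_{\hat H}Y$ and its dictionary. Define the \emph{corrected dictionary} $\widetilde\Phi^{\hat H}$ by applying \eqref{eq:ridge} to the code $L^{\hat H}$ and the full data $Y$. This takes one linear solve in each discarded block and no further sparse coding.

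\begin{theorem}\label{thm:rates}
Let $G$ be a compact Lie group and let $Y$ be regular, with optimal code $L$, parameters $\theta$ and dictionary $\Phi$. There are a finite set $\hat H_0$ and a constant $C$ with the following property. For $\hat H\supseteq\hat H_0$ put
\[
Z=Y-P_{\hat H}Y,\qquad\sigma=\|Z\|_{H^{1/2}}^2 .
\]
Then $P_{\hat H}Y$ is regular, and a representative of its unique class of optimal codes satisfies the following.
\begin{enumerate}
\item[(i)] Each entry of $L^{\hat H}$ has as many spikes as the same entry of $L$, with the same signs, and $|\theta^{\hat H}-\theta|\le C\sigma$.
\item[(ii)] We have $\|\Phi^{\hat H}-P_{\hat H}\Phi\|\le C\sigma$ and $\|\phi_j-P_{\hat H}\phi_j\|\le\|Z\|/\sqrt{8\mu_j}$. Moreover,
\[
0\le D(\Phi^{\hat H},\Phi)-\max_j\|\phi_j-P_{\hat H}\phi_j\|\le C\sigma .
\]
\item[(iii)] With $K=LL^*$,
\begin{align*}
\big|\OPT_{\hat G}-\OPT_{\hat H}-\tfrac12\langle Z,(I+K)^{-1}Z\rangle\big|&\le C\sigma^2,\\
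\big|\OBJ_{\hat H}-\OPT_{\hat G}-\tfrac12\langle Z,K(I+K)^{-1}Z\rangle\big|&\le C\sigma^2 .
\end{align*}
\item[(iv)] We have $\|\widetilde\Phi^{\hat H}-\Phi\|\le C\sigma$, and the value of $\widetilde\Phi^{\hat H}$ is at most $\OPT_{\hat G}+C\sigma^2$.
\end{enumerate}
\end{theorem}

The remainders are of higher order, because $\sigma\le\|Z\|\,\|Z\|_{H^1}=o(\|Z\|)$ as $\hat H\uparrow\hat G$. Since $K$ is bounded, (iii) shows that $\OPT_{\hat G}-\OPT_{\hat H}$ has exact order $\|Z\|^2$. By (ii), the learned dictionary is within $C\sigma$ of being the best approximation to $\Phi$ with frequencies in $\hat H$.

\section{Learning SO(2), O(2) and SO(3) Invariant Dictionaries}\label{sec:examples}

\textbf{Rates in the bandwidth.} Functions on the circle contain every irreducible of SO(2), and every irreducible of O(2) except the determinant. Functions on the sphere contain every irreducible of SO(3). After lifting to the group, all three spaces are therefore admissible. Keep the irreducibles of index at most $N$. The discarded eigenvalues are at least a constant times $N^2$, so for regular data in $H^s$ Theorem \ref{thm:rates} gives the following errors.
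\begin{center}
\begin{tabular}{l|c|c}
 & distance to $\Phi$ & excess objective value\\\hline
band-limited dictionary & $o(N^{-s})$ & $o(N^{-2s})$\\
corrected dictionary & $o(N^{1-2s})$ & $o(N^{2-4s})$
\end{tabular}
\end{center}

\textbf{Sharpness.} Take $n=q=1$ and regular data $y$ with a nonzero optimal code $\ell$. The proof of Lemma \ref{lem:onerow} gives $y=(1+\|\ell\|^2)r$ and shows that $\phi$ is a nonzero multiple of a translate of $y$. Hence $D(\Phi^{\hat H},\Phi)\ge c\|Z\|$ for some $c>0$, and the order $\|Z\|$ in (ii) cannot be improved.

\textbf{Exceptional data.} Take $G=\mathrm{SO}(2)$, $n=2$, $q=1$, $y_1=A\cos x$ and $y_2=A\cos2x$, where $A>0$ and $A^2/4>2\lambda A+\mu_1$. Put $\epsilon_\pm=\frac12(\delta_0\pm\delta_\pi)$. The atom $\cos x+\cos2x$ with coefficients $A\epsilon_-$ and $A\epsilon_+$ costs $2\lambda A+\mu_1$. By \eqref{eq:ridge}, an optimal atom has the form $\phi^{(1)}+\phi^{(2)}$, with $\phi^{(k)}$ of frequency $k$. Both terms are nonzero, since omitting one costs at least $A^2/4$.

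Convolving the two optimal measures with $\epsilon_-$ and $\epsilon_+$ respectively does not increase the objective. Afterwards, the $k$-th measure annihilates the term other than $\phi^{(k)}$. We may then shift $\phi^{(2)}$ and undo the shift in the second measure. Thus $\phi^{(1)}+\tau(t)\phi^{(2)}$ is optimal for every $t$, at every bandwidth $N\ge2$. Each equivalence class contains only finitely many of these atoms. Canonical uniqueness fails, and optimal band-limited dictionaries need not converge.

\section{Concluding Remarks}

We have shown that, for generic data, band-limiting eventually finds the correct number of spikes and approximates the atoms at the best possible rate. Two directions remain open.

\textbf{Effective bounds.} The set $\hat H_0$ and the constant $C$ depend on the data, and our notion of genericity is topological. It would be useful to estimate both quantities for a random data model.

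\textbf{Computation.} Like the guarantees of \cite{GLSFT}, ours concern global minimizers of the penalized problem with the exact atomic norm. They do not address alternating minimization, or the semidefinite relaxation proposed there for SO(3).

\appendix

\section{Proof of Proposition \ref{prop:basic}}\label{app:basic}

Let $L_k\to L$ weak-$*$, with bounded norms. The operators $L_k$ and $L_k^*$ converge on every block and are uniformly bounded, so they converge strongly. So does $K_k$, and the identity
\[
(I+K_k)^{-1}-(I+K)^{-1}=(I+K_k)^{-1}(K-K_k)(I+K)^{-1}
\]
shows that $(I+K_k)^{-1}$ does too. Thus $R$, $\Psi$ and $f_Y(L)$ are jointly continuous in $(Y,L)$ on bounded sets of codes. On a Lie group the same argument works in $H^1$, since all these operators preserve blocks.

Uniformly in $L$ we have $|f_Y(L)-f_{Y'}(L)|\le\frac12\|Y-Y'\|\,\|Y+Y'\|$, so the optimal value is continuous in $Y$. Comparison with the zero code bounds $|L|$ along nearly optimal sequences, and $|L|$ is weak-$*$ lower semicontinuous. Finally, the objective at $(\Psi',L)$ is at least $J_Y(L)+\frac12\|\Psi'-L^*R\|^2$. Weak-$*$ compactness now gives (i), and (iii) follows from (i).

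The derivative of $f_Y$ in the direction of a code $\dot L$ is
\[
-\langle R,\dot LL^*R\rangle=-\sum_{i,j}\int\eta_{ij}\,d\dot L_{ij}.
\]
Taking $\dot L_{ij}=\pm\delta_g$ gives $|\eta_{ij}|\le\lambda_j$. Taking $\dot L_{ij}=\pm L_{ij}$ gives $\int\eta_{ij}\,dL_{ij}=\lambda_j\|L_{ij}\|$. This proves (ii). \qed

\section{Proofs of Openness and of Theorem \ref{thm:rates}}

\begin{lemma}\label{lem:contact}
Suppose $|\eta_k|\le\lambda_j$ and $\eta_k\to\eta$ in $C^2(G)$. Suppose that $\eta$ has finitely many contact points, all with nonsingular Hessian, and fix sufficiently small coordinate balls around them. For large $k$, all contact points of $\eta_k$ lie in these balls and have nonsingular Hessian, and each ball contains at most one.
\end{lemma}

\begin{proof}
Outside the balls, $|\eta|$ is bounded away from $\lambda_j$. On each ball, for large $k$, the function $|\eta_k|$ is positive and has negative definite Hessian, so it has at most one maximizer.
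\end{proof}

Let $Y$ be regular, and fix a small closed ball around its parameter $\theta$. On the block $\xi$, derivatives of $L$ of order $k\le2$ in the parameters have norm $O((1+\Lambda_\xi)^{k/2})$. Since $\|(I+K)^{-1}\|\le1$, the same bound holds for $(I+K)^{-1}$ and $L^*(I+K)^{-1}$. Summing over blocks shows that $f_Y$ is $C^2$ on the ball, and that there
\begin{equation}\label{eq:est}
\|f_Y-f_{Y'}\|_{C^2}\le C\|Y-Y'\|_{H^1}\|Y+Y'\|_{H^1},\qquad|\nabla f_Z|\le C\|Z\|_{H^{1/2}}^2 .
\end{equation}
It also shows that $L^*(I+K)^{-1}Y\in L^2(G)^q$ is a Lipschitz function of the parameters. The penalty $|L|$ is linear in the weights on this ball.

\begin{proof}[Proof of openness in Theorem \ref{thm:generic}]
Let $Y_k\to Y$ in $H^1$ and let $L_k$ be any optimal code for $Y_k$. By Proposition \ref{prop:basic} and (R1), we may replace the $L_k$ by equivalent codes so that $L_k\to L$ weak-$*$. The residuals and atoms converge in $H^1$, so the certificates converge in $C^2$ by \eqref{eq:C2}.

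By Lemma \ref{lem:contact}, for large $k$ the code $L_k$ has at most one spike near each spike of $L$, and no others. Weak-$*$ convergence forces each of these spikes to be present, with converging position and weight. So $L_k$ satisfies (R2), and after small translations of its columns its parameters $\theta_k$ tend to $\theta$.

By (R3) and \eqref{eq:est}, $J_{Y_k}$ has positive definite Hessian on a fixed ball around $\theta$ for large $k$. This gives (R3). It also gives (R1) for large $k$, because any two sequences of optimal codes can be brought into this ball, where the minimizer is unique. Hence the regular data are open in $H^1$, and therefore in $H^s$. We have also shown that the optimal parameter is continuous at $Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Choose $\hat H_0$ so that $\|Y-P_{\hat H_0}Y\|_{H^1}$ is small. For every $\hat H\supseteq\hat H_0$, the data $P_{\hat H}Y$ are then regular, and $\theta^{\hat H}$ lies in a fixed ball on which $J_Y$ is strongly convex.

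Orthogonality of the blocks gives $J_Y=J_{P_{\hat H}Y}+f_Z$. Hence $\nabla J_Y(\theta^{\hat H})=\nabla f_Z(\theta^{\hat H})=O(\sigma)$, while $\nabla J_Y(\theta)=0$. Strong convexity gives (i), and Taylor's formula gives
\[
0\le J_Y(\theta^{\hat H})-J_Y(\theta)\le C\sigma^2 .
\]
The value of $\widetilde\Phi^{\hat H}$ is at most $J_Y(\theta^{\hat H})$. Together with the Lipschitz bound above, this proves (iv).

Since $\Phi^{\hat H}=P_{\hat H}\widetilde\Phi^{\hat H}$, the first estimate in (ii) follows from (iv). The second follows from $\Psi-P_{\hat H}\Psi=L^*(I+LL^*)^{-1}Z$, because this operator has norm at most $\sup_{t\ge0}t/(1+t^2)=\frac12$. The upper bound on $D$ is the triangle inequality. The lower bound holds because the range of $P_{\hat H}$ is invariant under translation.

Finally,
\[
\OPT_{\hat G}-\OPT_{\hat H}-f_Z(\theta)=\big[J_Y(\theta)-J_Y(\theta^{\hat H})\big]+\big[f_Z(\theta^{\hat H})-f_Z(\theta)\big]=O(\sigma^2).
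\]
This is the first estimate in (iii). The second follows from the equality in \eqref{eq:old}.
\end{proof}

\section{Proof of Density in Theorem \ref{thm:generic}}\label{app:dense}

Put $d=\dim G\ge1$ and $V_N=(\mathcal V\cap\cP_N)^n$. The union of the $V_N$ is dense in $\mathcal Y_s$. Near any point of this union we first construct a ball of band-limited data on which all optimal codes have few spikes, compared with the number of available frequencies. We then differentiate optimal codes with respect to the data, and show that the ball contains a regular point.

\subsection{Free residuals}

A distribution has \emph{size at most $m$} if it is supported on at most $m$ points and has order at most $m$. A band-limited vector $R=(r_1,\dots,r_n)$ is \emph{$m$-free} if $\sum_iT_ir_i\ne0$ for every nonzero row $(T_1,\dots,T_n)$ of distributions of size at most $m$. If the projection of $R$ onto a sum of blocks is $m$-free, so is $R$.

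\begin{lemma}\label{lem:free}
Fix $m$ and $N_0$. For all large $N$, the $m$-free vectors contain a dense open subset of $W=V_N\ominus V_{N_0}$.
\end{lemma}

\begin{proof}
Let $T\ne0$ have size at most $m$, and let $k\ge1$. Since $G$ is infinite, there are $x_1,\dots,x_k$ such that the sets $(\operatorname{supp}T)^{-1}x_l$ are disjoint. The value $(Tf)(x_l)$ is a nonzero functional of the $m$-jets of $f$ on the $l$-th set. By Hermite interpolation, the $m$-jets at any $km$ points can be prescribed by a polynomial of degree at most $km(m+1)$. So $T$ has rank at least $k$ on $\cP_{km(m+1)}$.

Taking $k>\dim\cP_{N'}$, we find for each $N'$ an $N''$ such that no such $T$ vanishes on $\cP_{N''}\ominus\cP_{N'}$. If $T$ is nonzero on a block, it is nonzero on every nonzero invariant subspace of that block. For large $N'$, admissibility therefore shows that $T$ is nonzero on $\mathcal V\cap(\cP_{N''}\ominus\cP_{N'})$. Stacking such bands, we see that the least rank on $W$ of a nonzero row of size at most $m$ tends to infinity with $N$.

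These rows, as operators on $W$, form a semialgebraic family whose dimension is bounded independently of $N$. Once their ranks exceed this bound, the union of their kernels is nowhere dense.
\end{proof}

The next two lemmas are consequences of optimality.

\begin{lemma}\label{lem:onerow}
Let $L$ be optimal, and suppose that $\ell=L_{ij}$ is the only nonzero entry of column $j$. Then $\psi_j=\pm\|\ell\|\tau(g_0)^{-1}r_i$ for some $g_0$. If $R$ is $2$-free, then $g_0$ is the only contact point of $\eta_{ij}$, and the Hessian there is nonsingular. In that case the column is a single spike.
\end{lemma}

\begin{proof}
Replace $(\ell,\psi_j)$ by $(\|\ell\|\delta_e,\psi')$, where $\psi'=\ell\psi_j/\|\ell\|$. The residual and $|L|$ are unchanged, and $\|\psi'\|\le\|\psi_j\|$. So the new pair is optimal and $\|\psi'\|=\|\psi_j\|$. By \eqref{eq:ridge}, $\psi'=\|\ell\|r_i$. Now $\psi'$ is an average of vectors $\pm\tau(g)\psi_j$ of the same norm as $\psi'$, so it equals one of them. This gives the first claim, and hence
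\[
\eta_{ij}(g)=\pm\|\ell\|\langle r_i,\tau(gg_0^{-1})r_i\rangle .
\]
If $R$ is $2$-free, then $\tau(g)r_i\ne\pm r_i$ for $g\ne e$, so $|\eta_{ij}|$ is maximal only at $g_0$. The Hessian of $\langle r_i,\tau(\cdot)r_i\rangle$ at $e$ is $X\mapsto-\|Xr_i\|^2$, which is definite by freeness.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $L$ be optimal and finitely supported. Let $\dot L$ be a code supported entrywise in the support of $L$, except that one entry may also charge one further contact point of its certificate. If $\dot LL^*+L\dot L^*=0$, then $\dot L^*R=0$.
\end{lemma}

\begin{proof}
Replacing $\dot L$ by $-\dot L$ if necessary, assume that the extra mass has the sign of the certificate. For small $t>0$, Proposition \ref{prop:basic}(ii) gives $|L+t\dot L|-|L|=t\langle R,\dot LL^*R\rangle=0$. The matrix $K$ changes by $t^2\dot L\dot L^*$. Hence $J_Y(L+t\dot L)-J_Y(L)=-\frac12t^2\|\dot L^*R\|^2+O(t^4)$, and the left side is nonnegative.
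\end{proof}

\subsection{Bounding the number of spikes}

We first show that the high frequency part of the residual can be prescribed for all optimal codes at once. Put $D_0=\dim\cP_{N_0}$, and let $Q$ be the projection onto the orthogonal complement of $\cP_{N_0}$.

\begin{lemma}\label{lem:select}
Let $Y_0\in V_{N_0}$ and $S\in W=V_N\ominus V_{N_0}$. There is $Z\in W$ with the following property. Suppose $t_k\downarrow0$, $Y_k\in V_N$ and $\|Y_k-Y_0-t_kZ\|\le t_k^3$, and let $L_k$ be optimal for $Y_k$. Then there is an optimal code $\tilde L$ for $Y_0$, with at most $D_0+1$ spikes per entry, such that along a subsequence
\[
R_k\to\tilde R,\qquad\Psi_k\to\tilde\Psi,\qquad t_k^{-1}QR_k\to S,\qquad t_k^{-1}Q\Psi_k\to\tilde L^*S .
\]
\end{lemma}

\begin{proof}
Let $L_\circ$ maximize $\|L^*S\|$ over the compact set of optimal codes for $Y_0$, and set $Z=(I+L_\circ L_\circ^*)S$. For every optimal code $L$ for $Y_0$,
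\begin{align*}
f_Z(L)&=\max_{S'}\big\{\langle S',Z\rangle-\tfrac12\|S'\|^2-\tfrac12\|L^*S'\|^2\big\}\\
&\ge\langle S,Z\rangle-\tfrac12\|S\|^2-\tfrac12\|L^*S\|^2\ \ge\ f_Z(L_\circ).
\end{align*}
Equality throughout forces $(I+LL^*)^{-1}Z=S$ and $\|L^*S\|=\|L_\circ^*S\|$.

Uniformly over codes, $J_{Y_k}=J_{Y_0}+t_k^2f_Z+O(t_k^3)$. Comparing $L_k$ with $L_\circ$ gives $f_Z(L_k)\le f_Z(L_\circ)+O(t_k)$. A subsequential limit $L$ is therefore optimal for $Y_0$ and attains equality above. The four limits follow, with $L$ in place of $\tilde L$.

It remains to make the code sparse, for which we use the extreme point argument of \cite{FJ}. Let $\mathcal C$ consist of the codes $L'$ such that $\|L'_{ij}\|\le\|L_{ij}\|$ and $L'_{ij}-L_{ij}$ annihilates $\cP_{N_0}$, for all $i,j$. This set is compact and convex. Its members are optimal for $Y_0$, with the same residual and dictionary as $L$. The vector $L^*S$ has maximal norm in the image of $\mathcal C$ under $L'\mapsto L'^*S$. Its fibre is thus a closed face of $\mathcal C$, and contains an extreme point $\tilde L$ of $\mathcal C$.

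If an entry of $\tilde L$ had $D_0+2$ support points, it would have nonzero restrictions to $D_0+2$ disjoint Borel sets. We could multiply these by factors $1\pm\epsilon a_l$, with the $a_l$ not all zero, while preserving the norm and the $D_0$ moments. This contradicts extremality.
\end{proof}

For a column of measures $\ell$, a row index $i$ and a distribution $T$, define the $n\times n$ matrix
\begin{equation}\label{eq:AT}
A_T=\mathbf e_iT\ell^*+\ell T^*\mathbf e_i^\top,\qquad\text{so that}\qquad\int\langle S_i,\tau(g)\ell^*S\rangle\,dT(g)=\tfrac12\langle S,A_TS\rangle .
\end{equation}
Here $\mathbf e_i$ is the $i$-th standard basis vector. For $i'\ne i$, the $(i,i')$ entry of $A_T$ is $T\ell_{i'}^*$.

\begin{proposition}\label{prop:ball}
Every nonempty open subset of $\mathcal Y_s$ contains an open ball $U$ of some $V_N$ with the following property. There is $B\ge1$ such that, for every $Y\in U$ and every optimal code, the certificates have at most $B$ contact points in total and the residual is $4B^2$-free.
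\end{proposition}

\begin{proof}
Start with a band-limited point $Y_0$ of the open set. Apply Lemma \ref{lem:select} with $S$ in the interior of the set of $2$-free vectors. For small $t$, all optimal residuals for $Y_0+tZ$ are $2$-free. We may therefore assume that $Y_0\in V_{N_0}$ itself has this property. Set
\[
M=D_0+n(D_0+1)(d+1)+1,\qquad B=2nqM(D_0+1)^2 .
\]
Choose $N\ge2Mp^2$ so large that Lemma \ref{lem:free} applies with $m=4B^2$.

\emph{A compact family of spaces of distributions.} For a tuple $x$ of $M$ distinct points of $G$, let $E(x)$ be the space of distributions of order at most one that are supported on $x$ and annihilate $\cP_{N_0}$. Its dimension is at least $M(d+1)-D_0$. By Hermite interpolation it embeds in the dual space $\cP_N^*$. Let $\mathcal E$ be the closure of the family $\{E(x)\}$ in the disjoint union of the Grassmannians of $\cP_N^*$. This is a compact semialgebraic set of dimension at most $Md$.

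We claim that if $x^k\to x$, where points may merge, and $E(x^k)\to E$, then every element of $E$ is the restriction of a distribution of order less than $2M$ supported on $x$. Write the element as a limit on $\cP_N$ of distributions $T_k\in E(x^k)$. For each matrix coordinate $u$, the distribution $T_k$ annihilates all multiples of $\prod_l(u-u(x^k_l))^2$. Dividing a fixed polynomial by these $p^2$ monic polynomials leaves a remainder of degree at most $2Mp^2$, whose coefficients converge as $k\to\infty$. So $T_k$ converges on all polynomial functions on $G$.

The limit annihilates $\prod_l\mathfrak m_{x_l}^2$, where $\mathfrak m_{x_l}$ is the ideal of polynomial functions vanishing at $x_l$. Indeed, each element of this product is a limit, in bounded degree, of elements of the corresponding products for $x^k$. Since $G$ is nonsingular and distinct maximal ideals are comaximal, the product contains every polynomial function that vanishes to order $2M$ at all the $x_l$. This proves the claim.

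\emph{Choice of $S$.} Consider quadruples $(S,\ell,i,E)$ in which $S\in W$, the column $\ell$ has at most $D_0+1$ spikes per entry, and $E\in\mathcal E$. Put $\zeta_{S,\ell,i}(g)=\langle S_i,\tau(g)\ell^*S\rangle$. Pairing this function with $E$ defines a quadratic map $W\to E^*$. Let $\mathcal I$ be the semialgebraic set of quadruples for which this map vanishes at $S$ and has surjective derivative there. For fixed $(\ell,i,E)$, such $S$ form a manifold of codimension $\dim E$, or the empty set. Hence
\[
\dim\mathcal I\le\dim W-M(d+1)+D_0+n(D_0+1)(d+1)+Md=\dim W-1 .
\]
Choose $S$ outside the projection of $\mathcal I$ to $W$, and in the interior of the set of $4B^2$-free vectors. Let $Z$ be given by Lemma \ref{lem:select}. We show that, for all small $t$, the ball with centre $Y_0+tZ$ and radius $t^3$ has the required property. Freeness of the residuals follows from the limit $t_k^{-1}QR_k\to S$.

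\emph{Counting contact points.} Suppose the bound on contact points fails for arbitrarily small $t$. Then, along a sequence as in Lemma \ref{lem:select}, a fixed entry $(i,j)$ has certificates $\eta_k$ with $M(D_0+1)^2$ contact points of the same sign. We may assume that these points converge. Put $\ell=\tilde L_j$. The $\eta_k$ converge in $\cP_N$ to the certificate $\tilde\eta_{ij}$ of $\tilde L$, and by orthogonality of the blocks
\[
\eta_k=v_k+t_k^2\zeta_k,\qquad v_k\in\cP_{N_0},\qquad\zeta_k\to\zeta_{S,\ell,i}.
\]
If $\ell=0$, then $\tilde\eta_{ij}=0$. If $\ell$ is nonzero only in row $i$, then $\tilde\eta_{ij}$ has one nondegenerate contact point, by Lemma \ref{lem:onerow}. Both cases contradict Lemma \ref{lem:contact}. So $\Sigma=\operatorname{supp}\ell_{i'}$ is nonempty for some $i'\ne i$.

Say that distinct points $g,g'$ conflict if $g\Sigma^{-1}$ meets $g'\Sigma^{-1}$. Each point conflicts with fewer than $(D_0+1)^2$ others. We can thus colour the distinct limits of the contact points with $(D_0+1)^2$ colours, so that points of one colour do not conflict. Some colour accounts for at least $M$ of the sequences. We obtain $M$-tuples $x^k$ of contact points whose limits are pairwise equal or nonconflicting. Passing to a subsequence, let $E(x^k)\to E\in\mathcal E$.

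Elements of $E(x^k)$ annihilate $v_k$ and the constants. They also annihilate $\eta_k\mp\lambda_j$, which vanishes with its gradient on $x^k$. So they annihilate $\zeta_k$, and $E$ annihilates $\zeta_{S,\ell,i}$.

Represent a nonzero element of $E$ by a distribution $T$ as in the claim. Since there are no conflicts, $T\ell_{i'}^*$ is a sum of nonzero distributions at distinct points. Row $i$ of $A_T$ is therefore nonzero, and its entries have size at most $2M(D_0+1)\le4B^2$. Freeness gives $A_TS\ne0$. By \eqref{eq:AT}, the derivative of the quadratic map $W\to E^*$ is surjective at $S$. Thus $(S,\ell,i,E)\in\mathcal I$, contrary to the choice of $S$.
\end{proof}

\subsection{Smooth families of optimal codes}

Fix $U$ and $B$ as in Proposition \ref{prop:ball}. Every optimal code for data in $U$ has at most $B$ spikes. All the matrices of distributions that we apply to $R$ below have entries of size at most $4B^2$. Such a matrix vanishes if it annihilates $R$. In particular, the conclusion of Lemma \ref{lem:weights} becomes $\dot L=0$. This has two consequences for optimal codes.

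\begin{enumerate}
\item[(P1)] No nonzero column satisfies $L_j\delta_h=\alpha L_j$ with $h\ne e$ and $\alpha=\pm1$. Otherwise choose a spike $a$ of that column, and apply the lemma with the single nonzero entry $\dot L_{i(a)j}=\delta_{g_a}-\alpha\delta_{g_ah}$, for which $\dot LL^*=0$.
\item[(P2)] For distinct nonzero columns $j,j'$, the columns $L_j\delta_h$ and $L_{j'}$ never have the same support in every row. Otherwise apply the lemma with $\dot L_j=L_{j'}\delta_{h^{-1}}$ and $\dot L_{j'}=-L_j\delta_h$, for which $\dot LL^*$ is skew-adjoint.
\end{enumerate}

A \emph{pair} $(b,c)$ is an ordered pair of distinct spikes in the same column. It is an \emph{edge} if $i(b)\ne i(c)$. A pair contributes mass $\gamma_b\gamma_c$ at the point $z_{bc}=g_bg_c^{-1}$ to the entry $K_{i(b)i(c)}$. Two pairs \emph{collide}, written $\sim$, if they contribute to the same point of the same entry. Let $\kappa_{bc}=\kappa_{cb}$ be the total mass of that entry at $z_{bc}$. In a diagonal entry $z_{bc}\ne e$, so the terms $\gamma_a^2\delta_e$ play no role. By Lemma \ref{lem:onerow}, a column with several spikes occupies several rows, so its spikes are connected by edges.

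A \emph{branch} is a smooth map $Y\mapsto\theta(Y)$ of parameters of optimal codes, defined on a nonempty open subset of $U$, along which the collision relation and the set of pairs with $\kappa_{bc}=0$ are constant. Fix a point of a branch. Let $\Theta$ be the derivative of the branch there, and let $\mathsf H\succeq0$ be the Hessian of $J_Y$ in $\theta$.

A \emph{variation} $v=(\dot\gamma_a,u_a)_a$ changes the weights at rates $\dot\gamma_a$ and moves the positions along $g_a\exp(tu_a)$, where $u_a\in\mathfrak g$. Let $\dot K[v]$ be the resulting derivative of $K$. Adding one element of $\mathfrak g$ to all the $u_a$ in a column does not change $\dot K[v]$. So every variation has the same $\dot K$ as a variation of $\theta$. For variations of $\theta$, define
\[
\Pi v=(I+K)^{-1}\dot K[v]R\in V_N .
\]

\begin{lemma}\label{lem:match}
We have $\mathsf H\Theta=\Pi^*$. For every variation $v$ there is $\dot Y\in V_N$ with $\dot K[v]=\dot K[\Theta\dot Y]$.
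\end{lemma}

\begin{proof}
The derivative of $J_Y$ along $v$ is $-\frac12\langle R,\dot K[v]R\rangle$ plus a term independent of $Y$. It vanishes along the branch, and differentiating in $Y$ gives $\mathsf H\Theta=\Pi^*$. Since $\mathsf H\succeq0$, the operator $\Pi\Theta=\Theta^*\mathsf H\Theta$ has the same rank as $\mathsf H\Theta=\Pi^*$. It therefore has the same range as $\Pi$. Choose $\dot Y$ with $\Pi(v-\Theta\dot Y)=0$ and use freeness.
\end{proof}

At the point $z_{bc}$ of its entry, $\dot K[v]$ is a point mass plus a derivative along a right-invariant vector field. The \emph{mass} and the vector, which we call the \emph{momentum}, are
\begin{equation}\label{eq:mom}
\sum_{(b',c')\sim(b,c)}(\dot\gamma_{b'}\gamma_{c'}+\gamma_{b'}\dot\gamma_{c'})\qquad\text{and}\qquad\sum_{(b',c')\sim(b,c)}\gamma_{b'}\gamma_{c'}\,\Ad(g_{b'})(u_{b'}-u_{c'}).
\end{equation}
Call the position part $w=(w_a)$ of a variation $\Theta\dot Y$ a \emph{branch velocity}. Collisions persist along the branch, so
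\begin{equation}\label{eq:persist}
\Ad(g_b)(w_b-w_c)=\Ad(g_{b'})(w_{b'}-w_{c'})\qquad\text{whenever }(b,c)\sim(b',c').
\end{equation}
The momentum of $\dot K[\Theta\dot Y]$ is therefore $\kappa_{bc}\,\Ad(g_b)(w_b-w_c)$. If $\kappa_{bc}=0$, this momentum vanishes, and so does the mass because $\kappa_{bc}$ stays zero. By Lemma \ref{lem:match}, \emph{both sums in \eqref{eq:mom} then vanish for every variation}.

To \emph{move} a spike $a$ means the following. Take the variation whose only nonzero component is $u_a=X\ne0$, and let $w$ be a branch velocity supplied for it by Lemma \ref{lem:match}. Let $(b,c)$ be an edge with $i(b)=i(a)$. The spike $a$ belongs to at most one pair colliding with $(b,c)$, and its partner there must sit at $g_cg_b^{-1}g_a$. Equating momenta gives
\begin{equation}\label{eq:move}
\kappa_{bc}(w_b-w_c)=\gamma_a\,L_{i(c)j(a)}(\{g_ch\})\,\Ad(h)X,\qquad h=g_b^{-1}g_a .
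\end{equation}
For $a=b$ the right side is $\gamma_b\gamma_cX$.

\begin{lemma}\label{lem:kappa}
On a branch, $\kappa_{bc}\ne0$ for every pair.
\end{lemma}

\begin{proof}
For edges this follows from \eqref{eq:move} with $a=b$. Suppose that $\kappa_{bc}=0$ for a pair within one entry, and put $z=z_{bc}$. Besides $(b,c)$, the only pair that can contain $b$ and collide with $(b,c)$ is $(c',b)$, where $g_{c'}=zg_b$. Varying $\gamma_b$ in \eqref{eq:mom} shows that $c'$ exists and that $\gamma_{c'}=-\gamma_c$. Varying $g_b$ then gives $(I+\Ad(z))\Ad(g_b)X=0$ for all $X$, so $\Ad(z)=-I$.

Put $h=g_c^{-1}g_{c'}=g_c^{-1}z^2g_c$. Then $\Ad(h)=I$, and $h\ne e$ because $\gamma_{c'}\ne\gamma_c$. Equation \eqref{eq:persist} for $(b,c)\sim(c',b)$ gives $w_c=w_{c'}$ for every branch velocity.

Call $a'$ a \emph{twin} of $a$ if it lies in the same entry, $g_{a'}=g_ah$, $\gamma_{a'}=-\gamma_a$, and $w_{a'}=w_a$ for every branch velocity. Thus $c$ has a twin. Suppose that $a$ has a twin $a'$ and that $(a,x)$ is an edge. Move $x$, and compare \eqref{eq:move} for the edges $(x,a)$ and $(x,a')$. This gives $\kappa_{a'x}=-\kappa_{ax}$. Now move $a'$, and compare \eqref{eq:move} for $(a,x)$ and $(a',x)$. This shows that the entry of $x$ contains a spike $x'$ at $g_xh$ with weight $-\gamma_x$. Since $(a',x')\sim(a,x)$, equation \eqref{eq:persist} gives $w_{x'}=w_x$ for every branch velocity. So $x$ has a twin.

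By connectedness, every spike of the column has a twin. The column then satisfies $L_j\delta_h=-L_j$, contrary to (P1).
\end{proof}

Lemma \ref{lem:kappa} and the formula for the momentum give the following.
\begin{enumerate}
\item[(P3)] Suppose $\dot K[\Theta\dot Y]$ vanishes outside row $i$ and column $i$, as happens when we move a spike of row $i$. Then, in each column of $L$, the velocity $w$ is constant on the spikes outside row $i$.
\end{enumerate}

\begin{lemma}\label{lem:collide}
On a branch, distinct edges do not collide.
\end{lemma}

\begin{proof}
Let $(b,c)\sim(b',c')$ be distinct edges, in columns $j$ and $j'$. Put $i=i(b)$, $i'=i(c)$ and $h=g_b^{-1}g_{b'}=g_c^{-1}g_{c'}$. Let $x$ range over the spikes of column $j$ outside row $i$, and apply (P3) and \eqref{eq:move} to the edges $(b,x)$. Moving $b$ shows that $\gamma_x/\kappa_{bx}$ is independent of $x$. Moving $b'$ shows that $L_{i(x)j'}(\{g_xh\})/\kappa_{bx}$ is independent of $x$. Evaluating at $x=c$, we find
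\[
L_{i(x)j'}(\{g_xh\})=\alpha\gamma_x,\qquad\alpha=\gamma_{c'}/\gamma_c .
\]
Exchanging the two edges shows that column $j'$ has no other spikes outside row $i$. The same argument applies to the reversed edges. With $\beta=\gamma_{b'}/\gamma_b$, we obtain
\[
L_{kj'}=\alpha L_{kj}\delta_h\quad(k\ne i),\qquad L_{kj'}=\beta L_{kj}\delta_h\quad(k\ne i').
\]
By (P2), $j=j'$. Thus edges from different columns never collide.

Now $h\ne e$, and taking norms gives $\alpha,\beta\in\{\pm1\}$. The case $\alpha=\beta$ contradicts (P1). If $\alpha=-\beta$, then $L_{ij}L_{i'j}^*=\alpha\beta L_{ij}L_{i'j}^*$ vanishes. No other column contributes to $\kappa_{bc}$, so $\kappa_{bc}=0$. This contradicts Lemma \ref{lem:kappa}.
\end{proof}

Suppose $v$ is a variation of $\theta$ and $\dot K[v]$ has order zero. By Lemma \ref{lem:collide} and \eqref{eq:mom}, $u_b=u_c$ on every edge. Each column is connected and has a fixed spike, so all the $u_a$ vanish. We record this.
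\begin{enumerate}
\item[(P4)] A variation $v$ of $\theta$ for which $\dot K[v]$ has order zero changes only the weights.
\end{enumerate}

\subsection{Completion of the proof}

Suppose that $U$ contains no regular point. Then each $Y\in U$ has one of the following defects.
\begin{enumerate}
\item[(a)] Some optimal code has a singular Hessian $\mathsf H$.
\item[(b)] For some optimal code, a certificate $\eta_{ij}$ has a contact point $x\notin\operatorname{supp}L_{ij}$.
\item[(c)] For some optimal code, the Hessian of a certificate $\eta_{ij}$ at a spike $a$ of $L_{ij}$ has a null vector $X\ne0$.
\item[(d)] There are two inequivalent optimal codes.
\end{enumerate}
Optimality can be tested among codes with at most $B$ spikes. So each defect is a semialgebraic condition on $Y$ and its witnesses, namely the codes, the point $x$ and the vector $X$. One defect must occur on an open set. Choose the witnesses semialgebraically, and shrink the set until they are smooth and all the discrete data are constant. The codes then form branches. We rule out each defect.

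\textbf{Defect (a).} If $\mathsf Hv=0$, then $\Pi v=\Theta^*\mathsf Hv=0$, so $\dot K[v]=0$ by freeness. By (P4) and Lemma \ref{lem:weights}, $v=0$. Hence $\mathsf H$ is invertible on every branch, and $\ker\Theta=\ker\Pi^*$.

\textbf{Defects (b) and (c).} Fix a point of the branch. In case (b) let $T=\delta_x$. In case (c) let $T$ be the distribution $f\mapsto\frac{d^2}{dt^2}f(g_a\exp tX)|_{t=0}$. Keep $T$ fixed while the data vary. We claim that $\int\eta_{ij}\,dT$ has derivative zero in every direction $\dot Y\in\ker\Theta$.

In case (b), the certificate equals $\pm\lambda_j$ at the moving contact point. The motion of that point contributes nothing to the derivative, because it is a critical point. In case (c), the second derivative at the moving spike in the moving direction $X$ is identically zero. The spike is stationary to first order, because $\Theta\dot Y=0$. The change in $X$ contributes nothing, because $X$ is a null vector of the Hessian. This proves the claim.

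Define $A_T$ by \eqref{eq:AT} with $\ell=L_j$. The claim says that $(I+K)^{-1}A_TR$ is orthogonal to $\ker\Pi^*$. So it equals $\Pi v$ for some $v$, and freeness gives
\[
A_T=\dot K[v].
\]
In case (b), $A_T$ has order zero, so $v$ changes only weights by (P4). Let $\dot L$ be the code with $\delta_x$ in entry $(i,j)$, minus this change of weights. It is nonzero and satisfies $\dot LL^*+L\dot L^*=0$, contrary to Lemma \ref{lem:weights}.

In case (c), Lemma \ref{lem:onerow} shows that $L_{i'j}\ne0$ for some $i'\ne i$. The entry $TL_{i'j}^*$ of $A_T$ is a sum of distributions of order exactly two at distinct points. But $\dot K[v]$ has order at most one, a contradiction.

\textbf{Defect (d).} Let $L$ and $L'$ be the two branches. By stationarity, the gradient on $V_N$ of the optimal value equals the residual of either branch, so $R=R'$. Then $(K-K')R=0$, and freeness gives $K=K'$ on the whole open set. By Lemma \ref{lem:collide}, the edges of each code correspond bijectively to the point masses in the off-diagonal entries of $K$. This identifies the edges of $L$ with those of $L'$, compatibly with reversal.

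The \emph{star} of a spike $a$ is the set of edges $(a,c)$. The nonempty stars of either code partition the edges. Move a spike $a$ of $L$ in row $i$, and let $\dot Y$ be given by Lemma \ref{lem:match}. Among the edges starting in row $i$, the derivative of $K=K'$ along $\dot Y$ has nonzero momentum exactly on the star of $a$. Now apply (P3) to the branch $L'$. On each star of $L'$ in row $i$, the momentum is either zero throughout or nonzero throughout. So the star of $a$ is a union of stars of $L'$. By symmetry, the two partitions coincide.

We obtain a bijection $a\mapsto a'$ between the spikes that lie on edges. It preserves rows and edges, and on every edge
\[
g_ag_c^{-1}=g_{a'}g_{c'}^{-1},\qquad\gamma_a\gamma_c=\gamma_{a'}\gamma_{c'} .
\]
It therefore matches the columns having several spikes. On each of them, $g_a^{-1}g_{a'}$ and the sign of $\gamma_{a'}/\gamma_a$ are constant. After a translation and a change of sign, matched columns $j$ and $j'$ have the same positions and signs.

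Let $\Gamma$ be the Gram matrix of the vectors $\tau(g_a)^{-1}r_{i(a)}$, for $a$ in column $j$. It is invertible by freeness. Proposition \ref{prop:basic}(ii) and \eqref{eq:ridge} show that the weight vectors of the two columns satisfy
\[
\Gamma\gamma=\lambda_j\operatorname{sign}\gamma,\qquad\Gamma\gamma'=\lambda_{j'}\operatorname{sign}\gamma .
\]
So $\gamma'=(\lambda_{j'}/\lambda_j)\gamma$. Equality of the products on an edge gives $\lambda_j=\lambda_{j'}$, and hence $\mu_j=\mu_{j'}$ and $\gamma=\gamma'$.

The remaining nonzero columns are single spikes, at most one per row in each code by (P2). Subtracting the matched columns from $K=K'$ shows that they occupy the same rows and have the same absolute weights. For such a spike, $|\gamma_a|\,\|r_{i(a)}\|^2=\lambda_{j(a)}$, so their parameters $\mu_j$ agree as well. The zero columns can then also be matched with equal $\mu_j$. Thus $L$ and $L'$ are equivalent, a contradiction.

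Hence $U$ contains a regular point, which proves density. Canonical uniqueness follows from (R1) and Proposition \ref{prop:basic}(iii). \qed

\section{Proof of Corollary \ref{cor:L2}}

By Proposition \ref{prop:basic}(i), the $D$-diameter of the set of optimal dictionaries is upper semicontinuous in $Y$. Its zero set is thus a $G_\delta$.

Let $G_k$ be the image of $G$ under the sum of its first $k$ irreducibles. This is a compact Lie group. If every $G_k$ were finite, $G$ would be totally disconnected, so $\dim G_k\ge1$ for large $k$. Data pulled back from these groups are dense in $L^2(G)^n$. For such data, $f_Y(L)$ and the dictionary in \eqref{eq:ridge} depend only on the push-forward of $L$ to $G_k$. Pushing forward does not increase $|L|$, and every code on $G_k$ has a lift of the same norm. The optimal dictionaries are therefore the pull-backs of those on $G_k$, and Theorem \ref{thm:generic} shows that the zero set is dense.

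Canonical uniqueness on this set follows from Proposition \ref{prop:basic}(iii). Convergence follows from Proposition \ref{prop:basic}(i), applied to the data $P_{\hat H}Y$. \qed

\end{document}
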